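# The Price of Truthfulness in Device-to-Device Load Balancing: Tight Bounds for Online Auctions

Claude

*Autonomous unpublished manuscript*

***Abstract*—In device-to-device load balancing (D2D-LB), a cellular provider buys relaying service, slot after slot, from devices with limited batteries. Hajiesmaili, Deng, Chen, and Li proposed an online auction for this task whose competitive ratio is linear in the spread of the bids. We determine how far such a guarantee can be improved when devices consider their profit over the whole horizon. We assume that private unit costs lie in $[1,\phi]$ and may depend on the user served, and that uncovered traffic costs $\phi$ per unit. Ignoring all devices is then $\phi$-competitive. We prove that no truthful auction does better when the horizon and the network size are unrestricted. This holds even for randomized auctions that collect all bids in advance, defer payments, and use any constant multiple of the batteries. We then find the full trade-off. If a device can gain at most $\varepsilon$ per unit of quota by lying, a ratio $\rho\in(1,\phi)$ requires**

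$$\varepsilon\ \ge\ \rho\int_1^{\phi/\rho}\frac{c-1}{\phi-c}\,dc .$$

**As bid amounts become small relative to quotas, a deterministic pay-as-bid auction that solves each slot exactly attains this bound. It does so with the least battery that any $\rho$-competitive online algorithm needs.**

***Index Terms*—Device-to-device load balancing, online procurement auction, competitive analysis, lower bounds, approximate truthfulness.**

## I. Introduction

A congested cell can shed traffic by asking nearby devices to relay it to idle neighboring cells. Relaying drains a battery, so the owners must be paid, and only they know their costs. Hajiesmaili *et al.* [1] model this as a sequence of procurement auctions linked by one relaying quota per device. They state a competitive ratio of $2\phi\eta/(\eta-1)$, where $\phi$ measures the spread of the bids and $\eta$ compares quotas with bid amounts. They also remark that the loss from operating online disappears as $\eta$ grows.

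**Truthfulness Across Slots.** The incentive analysis in [1] concerns one slot at a time. A device, however, can save its battery for a better slot. Take two slots with unit demands and unit bid amounts. Device A has quota 1 and costs $(2,1)$, and device B has quota 2 and costs $(3,3)$. Under the scheme of [1] with threshold payments, a truthful A wins the first slot, earns a profit of 1, and exhausts its quota. If A bids 4 in the first slot, it wins the second and earns at least 2.

One might hope to repair this with better payments and then improve the ratio. We show that a repair forces the trivial ratio, and we compute how much manipulation must be tolerated for each better ratio.

**Theoretical Challenges and Approaches.** A lower bound must deal with three freedoms of the mechanism.

First, it may randomize, use the other devices' bids, and pay at the end. We add up incentive constraints around a cycle of types, which cancels all payments. The types in the cycle become cheap at successively later times.

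Second, the formulation in [1] lets a mechanism accept a bid and send no traffic through it, so the quota does not limit the number of wins. We add a small population of always-cheap devices that makes such wins too costly.

Third, a mechanism that collects bids in advance can recognize the types in the cycle. We hide them with random user labels that are revealed only when the traffic arrives.

**Summary of Contributions and Paper Organization.** Sec. II reviews earlier work. Secs. III and IV give the model, in which unit costs are user-dependent and lie in $[1,\phi]$, and uncovered traffic costs $\phi$ per unit. The lower bounds in Sec. V and the auctions in Sec. VI give two results, both for networks of unrestricted size.

1. For a horizon of $K\eta$ slots, the best truthful ratio lies between $\phi K/(K+\phi-1)$ and $\phi-(\phi-1)/K$. The second value is exact if accepted bids must be used in full. For unrestricted horizons the best ratio is $\phi$, for every $\eta$.

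2. For $1<\rho\le\phi$ define
$$F(\rho)=\rho\int_1^{\phi/\rho}\frac{c-1}{\phi-c}\,dc=\rho(\phi-1)\ln\frac{\rho(\phi-1)}{\phi(\rho-1)}-(\phi-\rho).\tag{1}$$
Suppose lying may gain $\varepsilon$ per unit of quota, and the mechanism may use $\beta\ge1$ times each quota. For unrestricted horizons, as $\eta\to\infty$, the best ratio tends to
$$\max\{F^{-1}(\varepsilon),\ 1+(\phi-1)e^{-\beta}\}.$$

The second term is the classical barrier of online matching. The first term is our main contribution. Sec. VII discusses the assumptions, Sec. VIII evaluates the bounds, and Sec. IX concludes. Proofs are in the Appendix.

**TABLE I. Lower bounds for auctions with long-lived bidders**

| Reference | Private information | Mechanisms covered | Lower bound |
|---|---|---|---|
| Hajiesmaili *et al.* [1] | Cost of each bid | Not applicable | None |
| Devanur *et al.* [2] | Two unbounded values | Deterministic, truthful, individually rational | No finite ratio |
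| Feldman *et al.* [3] | One value and a desired set | Truthful in expectation | 2 |
| This work | Bounded cost for each user | Randomized, $\varepsilon$-truthful in expectation | Tight for every $\varepsilon\ge0$ as $\eta\to\infty$ |

## II. Related Work

**Online Procurement with Quotas.** Designs similar to [1] appear in demand response [7] and cloud storage [8]. A costly fallback supply is also used in emergency demand response [9]. Dai *et al.* [6] observe that bidders can manipulate primal-dual allocation. They obtain near-truthful equilibria when values are i.i.d. and bidders discount the future. Our inputs are adversarial and our bidders do not discount.

**D2D-LB vs. Auctions with Online Supply.** Babaioff *et al.* [4] study identical items arriving online. The closest result to ours is that of Devanur, Sivan, and Syrgkanis [2]: with two unit-demand buyers and two items, no deterministic, truthful, individually rational mechanism has a finite welfare ratio. Their theorem uses unbounded values and does not cover randomization or approximate truthfulness. In Lemma 1 we borrow their idea of applying truthfulness to an input that stops early.

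Feldman *et al.* [3] consider buyers with one value and a private desired set. They prove a bound of $\Omega(\log\nu/\log\log\nu)$ for universally truthful mechanisms, where $\nu$ is the size of the smaller side of the market, and a bound of 2 for truthfulness in expectation. These welfare models differ from ours, and our theorems do not subsume their results. We know of no earlier exact trade-off between the competitive ratio and the gain from lying in any of these settings.

**Origins of the Techniques.** We use Myerson's envelope argument [10] and Rochet's summation around cycles [11]. Lemma 1 is related in spirit to the memorylessness of strategy-proof online fair division without money [5]. The shrinking sets of available devices come from online matching [12], [13], and Proposition 1 is that classical argument written for costs. Algorithm 2 keeps the cost-scaling form of [1], with a multiplicative update of the kind used in [14]. Its coefficients, payments, and incentive analysis are different.

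## III. The D2D Load Balancing Auction Model

**Devices, users, and base stations.** We follow [1]. There are $T$ slots, a set of devices, a set of users, and a set of adjacent base stations. The devices in $\mathcal U(s)$ are attached to station $s$. Device $u$ has quota $C_u>0$. These data, a number $\phi>1$, and an integer $\eta\ge1$ are known in advance.

The following *public data* are revealed at the start of slot $t$:

- the load-balancing demand $D^t$;
- the traffic $M_l^t$ of each user $l$ and the capacity $C_s^t$ of each station $s$;
- the amount $a_{u,l}^t\in[0,C_u/\eta]$ that device $u$ can relay for user $l$.

**Properties of the bids.** Accepting the bid of $u$ for $l$ costs the device $b_{u,l}^t=\theta_{u,l}^t a_{u,l}^t$. The unit cost $\theta_{u,l}^t\in[1,\phi]$ is private, and the array $\theta_u$ is the device's *type*. Reports lie in the same range.

Our $\phi$ bounds true unit costs over the whole horizon, whereas [1] computes its spread from the costs given to the single-slot algorithm. Our $\eta$ bounds every quota-to-amount ratio from below, whereas [1] takes the largest such ratio. The two meanings of $\eta$ agree on our hard instances.

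**The backstop.** The provider may leave traffic uncovered at cost $\phi$ per unit. We add this option because an online algorithm cannot otherwise guarantee feasibility. The lower bounds do not depend on it (Sec. VII-A).

## IV. The D2D Load Balancing Auction Problem

### A. Variables and Constraints

Let $x_{u,l}^t\in\{0,1\}$ indicate an accepted bid, with $x_{u,l}^t=0$ when $a_{u,l}^t=0$. Let $y_{u,l}^t$ be the relayed traffic and $z^t\ge0$ the backstop traffic. Each slot must satisfy

$$\begin{gathered}\sum_l x_{u,l}^t\le1,\qquad 0\le y_{u,l}^t\le a_{u,l}^tx_{u,l}^t,\qquad \sum_u y_{u,l}^t\le M_l^t,\\ \sum_{u\in\mathcal U(s)}\sum_l y_{u,l}^t\le C_s^t,\qquad \sum_{u,l}y_{u,l}^t+z^t\ge D^t.\end{gathered}\tag{2}$$

The slots are linked by

$$\sum_{t,l}y_{u,l}^t\le\beta C_u\quad\text{for every }u.\tag{3}$$

The social cost is $\sum_t\big(\sum_{u,l}b_{u,l}^tx_{u,l}^t+\phi z^t\big)$. Its offline minimum with $\beta=1$ is OPT. A mechanism is given a fixed *battery factor* $\beta\ge1$, and the setting of [1] is $\beta=1$. In the *whole-bid variant*, both the mechanism and OPT must also satisfy $y_{u,l}^t=a_{u,l}^tx_{u,l}^t$.

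### B. Mechanisms

A mechanism receives a reported type from each device before slot 1. Its decision in slot $t$ depends on the reports, its coins, and the public data up to slot $t$. It always satisfies (2) and (3). Payments may be made at the end and are arbitrary, provided that their expectations are finite. Utility is payment minus true cost.

A *slot-by-slot* mechanism is the special case that decides and pays in each slot without reading reports about later slots. Our lower bounds cover all mechanisms, and our two auctions are slot-by-slot.

**Definition 1.** *A mechanism is $\rho$-competitive if, on every instance with truthful reports, its expected social cost is at most $\rho\cdot\mathrm{OPT}$.*

**Definition 2.** *A mechanism is $\varepsilon$-truthful if, for every sequence of public data and all reports of the other devices, no type of device $u$ can raise its expected utility by more than $\varepsilon C_u$ by misreporting. It is truthful if $\varepsilon=0$. It is individually rational if truthful devices have nonnegative utility.*

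Thus $\varepsilon$ is measured against the lowest possible cost of relaying a full quota. The lower bounds do not assume individual rationality.

## V. Lower Bound Analysis

### A. Unit Instances

In a *unit instance*, all quotas equal $\eta$ and all amounts are 0 or 1. There is one station, and each slot has one *active* user, the only user for whom amounts can be nonzero. The traffic of that user and the station capacity are too large to bind. Each type is a fixed list of prices, one for each user. Any single slot can therefore be solved exactly by sorting.

Fix a device, the public data, and the other reports. For a type $\theta$, let $\theta^t$ be its price for the active user of slot $t$. Let $w^t(\theta)$ be its probability of winning that slot and $V(\theta)$ its expected utility, both under a truthful report. Definition 2 gives

$$V(\theta)\ \ge\ V(\tilde\theta)+\sum_t(\tilde\theta^t-\theta^t)\,w^t(\tilde\theta)-\varepsilon\eta\qquad\text{for all }\theta,\tilde\theta.\tag{4}$$

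Write $\mathbf 1$ for the type whose prices all equal 1, and let $X=\sum_t w^t(\mathbf 1)$.

### B. Truthful Mechanisms

Divide $T=K\eta$ slots into $K$ consecutive blocks of length $\eta$. User $j$ is active in block $j$, and every device has amount 1 for that user. Let $\theta_j(v,r)$ have price $\phi$ for users before $j$, price $v$ for user $j$, and price $r$ for later users. Let $w_j(v,r)$ be its expected number of wins in block $j$.

**Lemma 1.** *Under a truthful mechanism, $\sum_{j=1}^K w_j(c,\phi)\le X$ for every $c\in(1,\phi]$.*

The left side adds the wins of $K$ different types, only one of which is present. In effect, the mechanism must set battery aside for every block in which the device might have been cheap.

**Theorem 1.** *Fix $T=K\eta$. If a truthful mechanism with battery factor $\beta$ is $\rho$-competitive on all unit instances with this horizon, then*

$$\rho\ \ge\ \phi-\frac{\beta\phi(\phi-1)}{K+\phi-1}.$$

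*In the whole-bid variant, $\rho\ge\phi-\beta(\phi-1)/K$.*

### C. Approximately Truthful Mechanisms

Lemma 1 rests on an exact envelope identity, which fails for $\varepsilon>0$. Its replacement concerns the *markup* of a winning bid, the amount by which its cost exceeds the lowest possible cost.

**Lemma 2.** *In a unit instance, let $B_1,\dots,B_r$ be disjoint intervals of slots in chronological order. Suppose that type $\theta_k$ satisfies $\theta_k^t=\phi$ before $B_k$ and $\theta_k^t=1$ after $B_k$. Put $\mu_k=\sum_{t\in B_k}(\theta_k^t-1)w^t(\theta_k)$. Under an $\varepsilon$-truthful mechanism,*

$$\sum_{k=1}^r(\mu_k-\varepsilon\eta)\ \le\ (\phi-1)X+\varepsilon\eta .$$

Over many intervals, either the average markup is at most about $\varepsilon\eta$, or type $\mathbf 1$ wins very often. Our hard distribution makes the second option unprofitable. Within each interval, prices fall while devices lose their links. The two rates are matched so that a unit of markup buys the same expected saving at every moment.

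**Theorem 2.** *Fix any $\eta\ge1$, $\beta\ge1$, and $\rho\in(1,\phi)$. If a mechanism is $\varepsilon$-truthful and $\rho$-competitive on unit instances of all sizes and horizons, then $\varepsilon\ge F(\rho)$.*

Replacing $\phi-c$ by $\phi$ in (1) gives $F(\rho)\ge(\phi-\rho)^2/(2\rho\phi)\ge(1-\rho/\phi)^2/2$. Hence every $\varepsilon$-truthful mechanism has ratio at least $\phi(1-\sqrt{2\varepsilon})$.

### D. The Battery Barrier

The remaining obstacle does not involve incentives.

**Proposition 1.** *For every $\eta$, a mechanism with battery factor $\beta$ that is $\rho$-competitive on all unit instances has $\rho\ge1+(\phi-1)e^{-\beta}$.*

## VI. The Online Algorithm Design

Lemma 1 suggests dividing the battery among the blocks before reading any bid.

**Algorithm 1: Random Rationing** (for $T=K\eta$ and an integer $\beta\le K$)

1. Enroll each device in a uniformly random set of $\beta$ of the $K$ blocks.
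2. In each slot, minimize the reported social cost subject to (2), using only enrolled devices and the backstop.
3. Make that slot's VCG payments with the Clarke pivot rule [15].

**Theorem 3.** *Algorithm 1 satisfies (3), is truthful and individually rational, and is $(\phi-\beta(\phi-1)/K)$-competitive. The same holds in the whole-bid variant, where this ratio is optimal.*

Lemma 2 suggests limiting each device's total markup. If winners are paid their bids, this limit also bounds the gain from lying. One price $\kappa_u$ per device turns out to control both markup and battery use.

**Algorithm 2: Scaled Pay-as-Bid Auction** (for a target $\rho\in(1,\phi)$)

Set $\kappa_u=0$ for all $u$. In each slot $t$, using the reported costs:

1. Minimize $\sum_{u,l}(\rho\, b_{u,l}^tx_{u,l}^t+\kappa_uy_{u,l}^t)+\phi z^t$ subject to (2).
2. Reject every selected bid with $\rho\, b_{u,l}^t+\kappa_uy_{u,l}^t\ge\phi y_{u,l}^t$, and move its traffic to the backstop.
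3. Pay each remaining winner $b_{u,l}^t$, and increase its $\kappa_u$ by $\big((\rho-1)b_{u,l}^t+\kappa_uy_{u,l}^t\big)/C_u$.

**Theorem 4.** *Let $Q=(\phi-1)/(\rho-1)$. Algorithm 2 is $\rho$-competitive, individually rational, and $(F(\rho)+Q/\eta)$-truthful. Under any reports, device $u$ relays at most $(\ln Q+Q/\eta)\,C_u$.*

Proposition 1 says that $\beta\ge\ln Q$ is necessary. So, as $\eta\to\infty$, Algorithm 2 is optimal in battery use and in the gain from lying at the same time.

**Corollary 1.** *The function $F$ is a decreasing bijection from $(1,\phi]$ to $[0,\infty)$. Fix $\varepsilon\ge0$ and $\beta\ge1$, and allow all network sizes and horizons. The infimum of the competitive ratios of $\varepsilon$-truthful mechanisms is at least*

$$\max\{F^{-1}(\varepsilon),\ 1+(\phi-1)e^{-\beta}\}$$

*for every $\eta$, and it converges to this value as $\eta\to\infty$.*

## VII. Discussion

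### A. Consequences for Cost-Scaling Auctions

Each slot of a unit instance has an exactly optimal truthful auction. Theorem 1 therefore shows that any conversion of single-slot auctions into a truthful online auction loses a factor of $\phi$ over long horizons, however large $\eta$ is. The vanishing online loss suggested after [1, Theorem 4] is incompatible with truthfulness across slots.

The loss comes from combining incentives with online decisions. Offline, VCG has ratio 1. Without incentives, Algorithm 2 has ratio close to 1 once $\beta$ is a large constant.

The backstop is not the cause either. Each hard instance has $U$ devices and constant demand $D$, with $DT=\eta U$. Add $U$ devices with quota $\eta$, permanent links, and all prices equal to $\phi$. They can cover the whole demand. Counting their traffic as $z^t$, the proofs apply unchanged to the problem without a backstop.

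### B. Scope of the Results

Both algorithms solve each slot exactly. If amounts are 0 or 1 and the other public data are integers, this is a minimum-cost flow problem from users through devices to stations. For general amounts we do not claim polynomial running time.

The lower bounds need many devices and user-dependent costs. They do not cover myopic devices, devices with a single private unit cost, or incentives that hold only on average over a known traffic distribution. Finally, Algorithm 2 leaves truthful devices no profit. It shows that Theorem 2 is tight, but we do not analyze its equilibria.

## VIII. Numerical Results

Table II evaluates (1). No simulation is involved. As $\phi\to\infty$ with $\rho=r\phi$, the value $F(\rho)$ tends to $(1-r)^2/(2r)$. The last column corresponds to the battery barrier for $\beta=1$.

**TABLE II. The gain from lying, $F(\rho)$, that ratio $\rho$ requires**

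| $\phi$ | $\rho=0.9\phi$ | $0.8\phi$ | $0.7\phi$ | $0.6\phi$ | $1+(\phi-1)/e$ |
|---|---|---|---|---|---|
| 3 | 0.009 | 0.041 | 0.113 | 0.260 | 0.308 |
| 9 | 0.006 | 0.029 | 0.075 | 0.159 | 0.455 |
| $\to\infty$ | 0.006 | 0.025 | 0.064 | 0.133 | 0.543 |

Short horizons already show the effect. Take the 32 slots used in [1], with $\eta=2$, $\beta=1$, and $\phi=3$. Over networks of unrestricted size, the best truthful ratio lies between $8/3$ and $23/8$, against the trivial ratio 3.

## IX. Conclusions

With user-dependent private costs in $[1,\phi]$, a truthful D2D-LB auction cannot beat the trivial worst-case ratio $\phi$ on large networks and long horizons. Every improvement requires a gain from lying, and (1) gives its exact value for small bids. In that regime randomization, advance bids, and deferred payments have no worst-case advantage over a pay-as-bid auction. The best ratio for a fixed number of devices remains open, as does the exact trade-off for small $\eta$.

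## References

[1] M. H. Hajiesmaili, L. Deng, M. Chen, and Z. Li. Incentivizing device-to-device load balancing for cellular networks: An online auction design. *IEEE Journal on Selected Areas in Communications*, 35(2), 2017.

[2] N. R. Devanur, B. Sivan, and V. Syrgkanis. Truthful multi-parameter auctions with online supply: An impossible combination. In *Proc. of SODA*, 2018. arXiv:1511.03699.

[3] M. Feldman, F. Fusco, S. Leonardi, S. Mauras, and R. Reiffenhäuser. Truthful matching with online items and offline agents. In *Proc. of ICALP*, 2023. arXiv:2211.02004.

[4] M. Babaioff, L. Blumrosen, and A. Roth. Auctions with online supply. arXiv:0905.3429.

[5] M. Aleksandrov and T. Walsh. Strategy-proofness, envy-freeness and Pareto efficiency in online fair division with additive utilities. arXiv:2006.15900.

[6] Y. Dai, N. Golrezaei, and P. Jaillet. Efficiency, feasibility, and incentive-awareness in constrained online resource allocation. arXiv:2507.09473.

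[7] R. Zhou, Z. Li, and C. Wu. An online procurement auction for power demand response in storage-assisted smart grids. In *Proc. of IEEE INFOCOM*, 2015.

[8] J. Zhao, X. Chu, H. Liu, Y.-W. Leung, and Z. Li. Online procurement auctions for resource pooling in client-assisted cloud storage systems. In *Proc. of IEEE INFOCOM*, 2015.

[9] Q. Sun, S. Ren, C. Wu, and Z. Li. An online incentive mechanism for emergency demand response in geo-distributed colocation data centers. In *Proc. of ACM e-Energy*, 2016.

[10] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.

[11] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16(2):191–200, 1987.

[12] R. M. Karp, U. V. Vazirani, and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. In *Proc. of ACM STOC*, 1990.

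[13] B. Kalyanasundaram and K. R. Pruhs. An optimal deterministic algorithm for online b-matching. *Theoretical Computer Science*, 233:319–325, 2000.

[14] N. Buchbinder, K. Jain, and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. In *Proc. of ESA*, 2007.

[15] N. Nisan, T. Roughgarden, É. Tardos, and V. V. Vazirani, editors. *Algorithmic Game Theory*, Chapter 9. Cambridge University Press, 2007.

## Appendix

### A. Accounting for the Hard Instances

Write $[n]=\{1,\dots,n\}$. Each hard instance has $U$ devices and demand $D$ in every slot, where $D$ is an integer and $DT=\eta U$. Omitting the index of the active user, define the *saving* due to device $u$ by

$$\Delta_u=\sum_t(\phi y_u^t-\theta_u^tx_u^t).$$

Since $z^t\ge D-\sum_uy_u^t$,

$$\text{social cost}\ \ge\ \phi\eta U-\sum_u\Delta_u.\tag{5}$$

Because $y_u^t\le x_u^t$, slot $t$ contributes at most $(\phi-\theta_u^t)x_u^t$ to $\Delta_u$. For a device of type $\mathbf 1$, constraint (3) also gives

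$$\Delta_u\le\phi\beta\eta-\sum_tx_u^t.\tag{6}$$

A binomial variable $Y$ with mean at most $D$ has variance at most $D$, so

$$\mathbb E(D-Y)^+\le D-\mathbb EY+\sqrt D.\tag{7}$$

Finally, a $\rho$-competitive mechanism has expected cost at most $\rho\,\mathbb E\,\mathrm{OPT}$ under any finitely supported distribution of instances.

### B. Proof of Lemma 1

*Proof.* Fix $j$ and $r$. For $v<v'$, applying (4) in both directions gives

$$(v'-v)\,w_j(v',r)\le V(\theta_j(v,r))-V(\theta_j(v',r))\le(v'-v)\,w_j(v,r).$$

So $w_j(\cdot,r)$ is nonincreasing. Summing over increasingly fine partitions of $[v,\phi]$ yields

$$V(\theta_j(v,r))-V(\theta_j(\phi,r))=\int_v^\phi w_j(\xi,r)\,d\xi.\tag{8}$$

Now set all amounts and demands after block $j$ to zero, and let $V'$ denote utility on this input. Decisions through block $j$ are unchanged, so (8) holds for $V'$ with the same right side. There are no wins after block $j$, so (4), applied in both directions, shows that $V'(\theta_j(v,r))$ does not depend on $r$. The integral in (8) is therefore a function $G_j(v)$ of $v$ alone.

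Return to the original input. We have $\theta_1(v,v)=v\mathbf 1$, $\theta_j(\phi,v)=\theta_{j+1}(v,v)$ for $j<K$, and $\theta_K(\phi,v)=\phi\mathbf 1$. Summing (8) over $j$ with $r=v$ gives

$$V(v\mathbf 1)-V(\phi\mathbf 1)=\sum_jG_j(v).$$

Consequently,

$$(c-1)\sum_jw_j(c,\phi)\le\sum_j\big(G_j(1)-G_j(c)\big)=V(\mathbf 1)-V(c\mathbf 1)\le(c-1)X.$$

The first inequality uses monotonicity of $w_j(\cdot,\phi)$, and the last uses (4). Divide by $c-1$. □

### C. Proof of Theorem 1

*Proof.* Use the blocks of Sec. V-B with $U=KD$. Fix $c\in(1,\phi]$ and $\sigma\in[0,1)$. Independently, give each device type $\mathbf 1$ with probability $\sigma$, and each type $\theta_j(c,\phi)$ with probability $(1-\sigma)/K$.

To bound OPT, assign a device of type $\theta_j(c,\phi)$ to block $j$, and a device of type $\mathbf 1$ to an independent uniform block. The number assigned to a block is binomial with mean $D$. Use up to $D$ of them throughout that block, and cover any shortfall with the backstop. By (7),

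$$\mathbb E\,\mathrm{OPT}\le\eta U\big(c+\phi/\sqrt D\big).$$

Now fix $u$ and condition on the other types. Type $\theta_j(c,\phi)$ has expected saving at most $(\phi-1)w_j(c,\phi)$. By Lemma 1 and (6), the conditional expectation of $\Delta_u$ is at most

$$\frac{(1-\sigma)(\phi-1)}{K}X+\sigma(\phi\beta\eta-X).\tag{9}$$

For $\sigma=(\phi-1)/(K+\phi-1)$ the terms in $X$ cancel. Then (5) gives $\phi-\sigma\phi\beta\le\rho(c+\phi/\sqrt D)$. Letting $D\to\infty$ and $c\downarrow1$ proves the first claim.

In the whole-bid variant, (3) gives $X\le\beta\eta$. With $\sigma=0$, expression (9) is at most $(\phi-1)\beta\eta/K$. The same limits prove the second claim. □

### D. Proof of Lemma 2

*Proof.* The case $r=0$ is immediate. Otherwise put $\theta_0=\mathbf 1$. Before $B_k$ we have $\theta_k^t=\phi$, and from the start of $B_k$ onward we have $\theta_{k-1}^t=1$. Thus $\theta_k^t\ge\theta_{k-1}^t$ in every slot. Apply (4) and keep only the slots in $B_k$:

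$$V(\theta_{k-1})\ge V(\theta_k)+\mu_k-\varepsilon\eta,\qquad k\in[r].$$

Inequality (4) also gives $V(\theta_r)\ge V(\theta_0)-(\phi-1)X-\varepsilon\eta$. Adding these $r+1$ inequalities cancels all utilities and proves the lemma. □

### E. Proof of Theorem 2

*Proof.* **Step 1: The distribution.** Let

$$\lambda=\frac{\phi-\rho}{\phi(\rho-1)}>0.\tag{10}$$

Take positive integers $n,K,N,D$, with $K$ large enough that $\sigma=n(\phi-1)/(\lambda K)<1$. For $i\in[n]$ put

$$q_i=\frac{n-i+1}{n},\qquad c_i=\phi-\frac{\phi-1}{1+\lambda q_i}.$$

Then $1<c_i<\phi$ and

$$q_i(\phi-c_i)=(c_i-1)/\lambda.\tag{11}$$

There are $K$ blocks, each with $n$ phases of $\eta$ slots, and there are $U=KnD$ devices. The users are the triples $(k,i,h)\in[K]\times[n]\times[N]$.

For each block $k$, draw a uniform label $\ell_k\in[N]$ and, for each device $u$, a uniform cutoff $\tau_{u,k}\in[n]$. In phase $i$ of block $k$, the active user is $(k,i,\ell_k)$. Device $u$ has amount 1 for this user if $i\le\tau_{u,k}$, and amount 0 otherwise.

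For $j\in[K]$ and $g=(g_{j+1},\dots,g_K)\in[N]^{K-j}$, let $\theta[j,g]$ be the type whose price for user $(k,i,h)$ is

$$\begin{cases}c_i&\text{if }k=j,\\ 1&\text{if }k>j\text{ and }h=g_k,\\ \phi&\text{otherwise.}\end{cases}$$

Each device has type $\mathbf 1$ with probability $\sigma$. Otherwise it draws $j$ uniformly, then $g$ uniformly, and has type $\theta[j,g]$. All labels, cutoffs, and device types are mutually independent.

Fix a device $u$. The *environment* consists of all labels, all cutoffs, and the other devices' types. The following expectations are over the environment and the mechanism's coins.

- Let $\bar X$ be the expected number of wins of $u$ when it reports $\mathbf 1$.
- Let $W_{j,i}$ be its expected number of wins in phase $i$ of block $j$, conditional on $\tau_{u,j}=n$, when it reports $\theta[j,g]$ with an independent uniform $g$.

Put $m_j=\sum_i(c_i-1)W_{j,i}$ and $\bar m=\frac1K\sum_jm_j\ge0$.

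**Step 2: The markup is limited.** Fix the environment. Consider the blocks $j$ with $\tau_{u,j}=n$ and, for each of them, the type $\theta[j,(\ell_{j+1},\dots,\ell_K)]$. Its prices for the active users are $\phi$ before block $j$ and 1 after it. Let $\mu_j$ be its expected markup in block $j$. Lemma 2 gives

$$\sum_{j:\ \tau_{u,j}=n}(\mu_j-\varepsilon\eta)\le(\phi-1)X+\varepsilon\eta.\tag{12}$$

The quantity $\mu_j$ is determined by the report of $u$, the other reports, and the labels and cutoffs of blocks $1,\dots,j$. The vector $(\ell_{j+1},\dots,\ell_K)$ enters only through the report of $u$. This vector is uniform and independent of the other reports and of those labels and cutoffs, exactly as $g$ is in the definition of $W_{j,i}$. Hence

$$\mathbb E[\mu_j\mid\tau_{u,j}=n]=m_j.$$

Each event $\tau_{u,j}=n$ has probability $1/n$. Taking expectations in (12) therefore gives

$$\bar m\le\varepsilon\eta+\frac nK\big((\phi-1)\bar X+\varepsilon\eta\big).\tag{13}$$

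**Step 3: The saving is limited by the markup.** Suppose $u$ has type $\theta[j,g]$ with $g$ uniform. It cannot win in phase $i$ of block $j$ if $\tau_{u,j}<i$. For all values $\tau_{u,j}\ge i$, the information available to the mechanism through that phase has the same conditional distribution. The expected number of wins in the phase is thus $q_iW_{j,i}$. By (11), the expected saving in block $j$ is at most

$$\sum_i(\phi-c_i)q_iW_{j,i}=m_j/\lambda.$$

Earlier blocks give no positive saving. A later block $k$ can give a positive saving only if $g_k=\ell_k$, which has probability $1/N$. Later blocks therefore contribute at most $\phi Kn\eta/N$ in expectation.

Using (6) for type $\mathbf 1$, and then (13), we obtain

$$\begin{aligned}\mathbb E\Delta_u&\le\frac{\bar m}{\lambda}+\frac{\phi Kn\eta}{N}+\sigma(\phi\beta\eta-\bar X)\\ &\le\eta\left(\frac\varepsilon\lambda+\frac{n\varepsilon}{\lambda K}+\frac{\phi Kn}{N}+\sigma\phi\beta\right).\end{aligned}\tag{14}$$

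The terms in $\bar X$ cancel by the choice of $\sigma$.

**Step 4: The offline cost.** Assign a device $u$ of type $\theta[j,g]$ to phase $\tau_{u,j}$ of block $j$. It has amount 1 throughout that phase, and its quota covers all $\eta$ slots. The number of devices assigned to a phase is binomial with mean $(1-\sigma)D$. Use up to $D$ of them, and use the backstop for the rest. By (7),

$$\mathbb E\,\mathrm{OPT}\le\eta U\left(\frac1n\sum_ic_i+\phi\sigma+\frac{\phi}{\sqrt D}\right).\tag{15}$$

**Step 5: The limit.** Combining (5), (14), and (15) gives

$$\phi-\frac\varepsilon\lambda-\frac{n\varepsilon}{\lambda K}-\frac{\phi Kn}{N}-\sigma\phi\beta\ \le\ \rho\left(\frac1n\sum_ic_i+\phi\sigma+\frac\phi{\sqrt D}\right).$$

Let $N,D\to\infty$. Then let $K\to\infty$, so that $\sigma\to0$. Finally let $n\to\infty$. We get

$$\phi-\frac\varepsilon\lambda\le\rho\int_0^1\left(\phi-\frac{\phi-1}{1+\lambda q}\right)dq=\rho\phi-\rho(\phi-1)\frac{\ln(1+\lambda)}{\lambda}.$$

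Thus $\varepsilon\ge\rho(\phi-1)\ln(1+\lambda)-(\rho-1)\phi\lambda$. By (10), we have $1+\lambda=\frac{\rho(\phi-1)}{\phi(\rho-1)}$ and $(\rho-1)\phi\lambda=\phi-\rho$. The right side is therefore $F(\rho)$. □

### F. Proof of Proposition 1

*Proof.* Use the public data of Appendix E with $K=N=1$, so that $U=nD$, and give every device type $\mathbf 1$. In any slot where more than $D$ is relayed, scale the relayed amounts down proportionally to total $D$. Call the resulting amounts *useful traffic*, and let $Y$ be their total over the horizon. The social cost is at least $Y+\phi(\eta U-Y)$.

The expected useful traffic of $u$ in phase $i$, given its cutoff $\tau$, has the same value $\bar y_{u,i}$ for all $\tau\ge i$. Since $q_i\sum_u\bar y_{u,i}\le\eta D$, we have $\sum_u\bar y_{u,i}\le\eta U/(n-i+1)$. Constraint (3) gives $\sum_{i\le\tau}\bar y_{u,i}\le\beta\eta$ for every $\tau$. Hence

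$$\frac{\mathbb EY}{\eta U}\le\frac1n\sum_{\tau=1}^n\min\left\{\beta,\ \sum_{i\le\tau}\frac1{n-i+1}\right\}.$$

As $n\to\infty$, the right side tends to $\int_0^1\min\{\beta,-\ln q\}\,dq=1-e^{-\beta}$.

Assigning each device to the phase of its cutoff gives $\mathbb E\,\mathrm{OPT}\le\eta U(1+\phi/\sqrt D)$ by (7). Letting $D,n\to\infty$ yields $\rho\ge\phi-(\phi-1)(1-e^{-\beta})$, as claimed. □

### G. Proof of Theorem 3

*Proof.* A device is enrolled in $\beta\eta$ slots and relays at most $C_u/\eta$ in each, so (3) holds.

Fix the coins. Each slot is then a VCG auction whose feasible set does not depend on any report, and the backstop keeps it feasible when a device is removed. Each slot is truthful and individually rational. Utilities add over slots, so both properties hold over the horizon.

Let $(x^*,y^*,z^*)$ be an offline optimum and put $p=\beta/K$. In each slot, keep its bids from enrolled devices and move the other relayed traffic to the backstop. This solution is available to the algorithm in either variant. A bid with cost $b$ and traffic $y^*\le a\le b$ contributes

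$$pb+(1-p)\phi y^*\le\big(p+(1-p)\phi\big)b$$

in expectation. The cost of $z^*$ is unchanged. The ratio is therefore at most $p+(1-p)\phi=\phi-\beta(\phi-1)/K$. Optimality in the whole-bid variant follows from Theorem 1. □

### H. Proof of Theorem 4

*Proof.* **Competitive ratio.** Let $\kappa_u^t$ be the price after slot $t$. It is nondecreasing in $t$. Let $\mathrm{ALG}_t$ and $\mathrm{OPT}_t$ be the costs in slot $t$ of the algorithm and of an offline optimum $(x^*,y^*,z^*)$.

Step 2 preserves (2) and does not increase the objective of Step 1, so the final solution is still a minimizer. By Step 3, its objective value equals the left side below. Comparison with the offline solution gives

$$\mathrm{ALG}_t+\sum_uC_u(\kappa_u^t-\kappa_u^{t-1})\le\rho\,\mathrm{OPT}_t+\sum_{u,l}\kappa_u^T\,y_{u,l}^{*t}.$$

Sum over $t$ and use $\sum_{t,l}y_{u,l}^{*t}\le C_u$. The terms $\sum_uC_u\kappa_u^T$ cancel, leaving $\mathrm{ALG}\le\rho\,\mathrm{OPT}$.

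**Battery use.** Now allow arbitrary reports and fix a device. Consider a win with amount $a$, reported cost $b$, and traffic $y$, which moves its price from $\kappa$ to $\kappa'$. Step 2 ensures $y>0$. Put $c=b/y\ge1$ and $\delta=y/C_u\le1/\eta$. Then

$$\kappa+\rho c<\phi,\qquad \kappa'-\kappa=\delta\big(\kappa+(\rho-1)c\big)\le\frac{\phi-1}{\eta}.\tag{16}$$

It follows that $\kappa'+\rho-1\ge(1+\delta)(\kappa+\rho-1)$. The quantity $\kappa+\rho-1$ starts at $\rho-1$, and by (16) it is below $\phi-1$ just before the last win. The sum of $\ln(1+\delta)$ over all earlier wins is therefore at most $\ln Q$.

Since $\delta\le(1+\delta)\ln(1+\delta)\le(1+1/\eta)\ln(1+\delta)$, the sum of $\delta$ over all wins is at most

$$\left(1+\frac1\eta\right)\ln Q+\frac1\eta\le\ln Q+\frac Q\eta,$$

where we used $1+\ln Q\le Q$.

**Incentives.** Define $\hat c(\kappa)=(\phi-\kappa)/\rho$ and

$$f(\kappa)=\frac{\hat c(\kappa)-1}{\phi-\hat c(\kappa)}\quad\text{for }0\le\kappa\le\phi-\rho,$$

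with $f(\kappa)=0$ for larger $\kappa$. The function $f$ is nonincreasing, and $f(0)=\frac{\phi-\rho}{\phi(\rho-1)}\le\frac1{\rho-1}$. The substitution $c=\hat c(\kappa)$ shows that $\int_0^\infty f=F(\rho)$.

At a win, (16) gives $c<\hat c(\kappa)$. The ratio $(c-1)/(\kappa+(\rho-1)c)$ increases with $c$, and $\kappa+(\rho-1)\hat c(\kappa)=\phi-\hat c(\kappa)$. Therefore

$$\frac{b-a}{C_u}\le\delta(c-1)=(\kappa'-\kappa)\frac{c-1}{\kappa+(\rho-1)c}\le(\kappa'-\kappa)f(\kappa).$$

By monotonicity of $f$ and the step bound in (16),

$$(\kappa'-\kappa)f(\kappa)\le\int_\kappa^{\kappa'}f+\frac{\phi-1}{\eta}\big(f(\kappa)-f(\kappa')\big).$$

Summing over the device's wins gives

$$\sum_{\text{wins}}(b-a)\le\left(F(\rho)+\frac Q\eta\right)C_u.$$

Each win pays $b$ and has true cost at least $a$. The right side thus bounds the device's utility under any reports, even adaptively chosen ones. Truthful reporting gives utility exactly zero. This proves both individual rationality and $(F(\rho)+Q/\eta)$-truthfulness. □

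### I. Proof of Corollary 1

*Proof.* By (1), $F$ is continuous, $F(\phi)=0$, and $F(\rho)\to\infty$ as $\rho\downarrow1$. With $\lambda$ as in (10), differentiation gives

$$F'(\rho)=(\phi-1)\ln(1+\lambda)-\phi\lambda<0\qquad\text{for }1<\rho<\phi.$$

So $F$ is a decreasing bijection. The lower bound now follows from Theorem 2 and Proposition 1.

If $\varepsilon=0$, the stated maximum is $\phi$. Using only the backstop and paying nothing attains it, because $\mathrm{OPT}\ge\sum_tD^t$.

If $\varepsilon>0$, take any $\rho$ strictly between the stated maximum and $\phi$. Then $F(\rho)<\varepsilon$ and $\ln Q<\beta$. By Theorem 4, for all sufficiently large $\eta$, Algorithm 2 satisfies (3) and is $\varepsilon$-truthful and $\rho$-competitive. □
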